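# When Universal Prediction Is Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of infinite sequences under asymptotic guarantees, whose constants may depend on the sequence and on the expert being compared with. The min/max values of the games of fixed length do not determine whether such guarantees can be met. We prove a min/max theorem that does. For a finite set of outcomes, a bounded convex loss, and any analytic (for example, Borel) family of performance targets, either one predictor meets every target to within $O(\sqrt t)$ after $t$ trials, or there is one prior under which every predictor fails almost surely. For the log loss, the same holds with $O(1)$ in place of $O(\sqrt t)$. For binary outcomes and the absolute loss, we also identify the adversary. If the experts are static, it is a fair coin, and the set of experts may be arbitrary: any family of expert-dependent bounds that can be met with positive probability on coin tosses can be met on every sequence, to within $O(\sqrt t)$. This tolerance cannot be reduced. For analytic sets of general experts, the best long-run average regret is determined by adversaries that, on each trial, either fix the outcome or toss a fair coin. We also apply the method to learning curves in pattern recognition, for analytic families of distributions with densities.

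Categories and Subject Descriptors: I.2.6 **[Artificial Intelligence]:** Learning

General Terms: Theory

## 1. *Introduction*

A predictor is called *universal* for a set of experts if, on every infinite sequence of outcomes, it does as well as each expert in the long run. The notion goes back to Hannan [1957] and Cover [1965], and universal predictors have been built for many sets of experts, such as the finite-state machines [Feder et al. 1992]. In this paper, we ask for which sets such a predictor exists, and how quickly it can catch up.

Suppose that each morning a harbor master announces a number $p\in[0,1]$ and pays $|p-y|$, where $y=1$ if fog closes the port that day and $y=0$ otherwise. She owns a collection $\mathscr E$ of almanacs. Each almanac $h$ lists a prediction for every future day, and is therefore called a *static* expert. Let $L_h(\mathbf y,t)$ be its total loss on the first $t$ outcomes of the sequence $\mathbf y$. Cesa-Bianchi et al. [1997, Theorem 3.1.2] solved her problem for a fixed number $\ell$ of days. The smallest regret with respect to the best almanac that she can guarantee is

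$$V_\ell(\mathscr E)=\frac{\ell}{2}-E_{\mathbf y}\inf_{h\in\mathscr E}L_h(\mathbf y,\ell),\tag{1}$$

where the expectation is over fair coin tosses.

This formula does not tell her what is possible in the long run. If she owns all periodic almanacs, then $V_\ell(\mathscr E)=\ell/2$ for every $\ell$, exactly as if she owned all almanacs. Yet the periodic ones with binary entries are countable, and she can keep up with each of them by giving it a positive initial weight. For an uncountable collection, weights of this kind are not available. The usual min/max theorems do not help either, because a long-run payoff is a discontinuous function of the sequence.

We show that coin tosses nevertheless give the answer. For every nonempty set $\mathscr E$ of static experts (Corollary 4.1.3),

$$\min_A\ \sup_{\mathbf y}\ \sup_{h\in\mathscr E}\ \limsup_{t\to\infty}\frac{L_A(\mathbf y,t)-L_h(\mathbf y,t)}{t}
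=\frac12-\operatorname*{ess\,inf}_{\mathbf y}\ \inf_{h\in\mathscr E}\ \liminf_{t\to\infty}\frac{L_h(\mathbf y,t)}{t},$$

where $A$ ranges over predictors and the essential infimum refers to coin tosses. Thus a universal predictor exists exactly when almost every sequence is asymptotically uncorrelated with all the experts at once. More generally, suppose that each expert comes with its own bound on the regret. If some predictor obeys all these bounds, to within $O(\sqrt t)$, on a set of sequences of positive probability, then some predictor does so on every sequence (Theorem 4.1.1).

A fair coin is no longer the worst adversary when the experts react to the outcomes or use side information. Our main theorem says that some random process still is (Theorem 3.1). It applies to finite outcome sets, to bounded convex losses and the log loss, and to any analytic family of performance targets. For experts, it reads as follows. Suppose that for each random process there is a predictor, designed for that process, that with positive probability keeps up with all the experts simultaneously. Then a single predictor keeps up with all of them on every individual sequence. The theorem covers statistical guarantees as well. There it says that a guarantee can be met for every value of the parameter as soon as each prior gives some predictor a positive chance of meeting it.

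For games of fixed length, the reduction of worst-case regret to a problem about random processes is well understood [Cesa-Bianchi and Lugosi 1999; Abernethy et al. 2009; Rakhlin et al. 2015], also with expert-dependent bounds [Foster et al. 2015]. For asymptotic guarantees, the characterizations of which we are aware concern particular problems. Athreya et al. [2007] relate the predictability of a set of sequences to its packing dimension. Ryabko [2011] studies the existence of predictors for classes of sources. Infinite trees and countable decompositions characterize several models of classification [Bousquet et al. 2021; Lu 2024; Hanneke and Moran 2026; Hanneke and Wang 2026]. Closest in spirit is Vovk's [2009] theorem that game-theoretic and measure-theoretic probability agree on analytic sets, which concerns betting against given forecasts. To our knowledge, no general min/max theorem for asymptotic regret has been given before.

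Our proofs borrow from several sources. The predictors are combined by exponential weights [Vovk 1990; Littlestone and Warmuth 1994]. Lemma 3.2.1 is a relative of the strong redundancy-capacity theorem of Merhav and Feder [1995], and its proof resembles the min/max proof of the hard-core lemma [Impagliazzo 1995]. Section 3.3 adapts a classical exhaustion argument for analytic sets (see Solecki [1994], and compare Joyce and Preiss [1995]). The use of Baire's theorem inside a compact set of positive measure is familiar from Bartoszyński [1984] and Terwijn and Zambella [2001].

Section 2 gives the definitions, and Section 3 proves the min/max theorem. Section 4 identifies the adversary for the absolute loss and shows that the main assumptions are needed. Section 5 treats pattern recognition, and Section 6 the log loss.

Cesa-Bianchi et al. [1997] observed that statistical results often have unexpectedly strong worst-case counterparts, and suggested that worst-case analysis might serve as a foundation for the theory of prediction. For asymptotic guarantees, our results give a general reason for this observation.

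## 2. *An Overview of the Infinite Game*

Let $Y$ be a finite set of *outcomes* and let $X$ be a Polish space of *instances*. If there is no side information, $X$ is a single point. Predictions lie in a compact convex subset $\mathscr A$ of a Euclidean space. The loss $\lambda(a,y)\in[0,\infty]$ is continuous in $a$, and some prediction $a_0$ has finite loss on every outcome. We allow two kinds of loss, and attach a function $\psi$ to each.

—*Bounded convex losses.* Here $\lambda(\cdot,y)$ is convex with values in $[0,1]$, and $\psi(t)=\sqrt t$. Examples are the absolute loss, and the expected loss of a randomized choice among finitely many actions.

—*Exp-concave losses.* Here $e^{-\eta\lambda(\cdot,y)}$ is concave for some $\eta>0$, and $\psi(t)=1$. Examples are the log loss and the square loss.

A *predictor* is any function that maps $x_1,\dots,x_t$ and $y_1,\dots,y_{t-1}$ to a prediction for trial $t$. When $X$ is uncountable, we do not require it to be measurable in the instances. Its total loss on the first $t$ trials is $L_A(\mathbf x,\mathbf y,t)$. We omit arguments that are clear from the context.

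A *scenario* is a triple $s=(\mathbf x,P,g)$. Here $\mathbf x$ is an infinite sequence of instances, $P$ is a *source*, that is, a distribution on infinite outcome sequences, and $g(1),g(2),\dots$ are real numbers called the *target*. We write $L_A(s,t)=E_{\mathbf y\sim P}L_A(\mathbf x,\mathbf y,t)$. A *tolerance* is any real-valued function $\varphi\ge\psi$. Predictor $A$ *meets $s$ within $\varphi$* if, for some constant $C$,

$$L_A(s,t)\le g(t)+C\varphi(t)\qquad\text{for all }t\ge1.\tag{2}$$

The constant may depend on $s$. A set of scenarios is *uniformly attainable* if one predictor and one constant satisfy (2) for all its members.

The scenarios form a Polish space, in which sources converge when the probabilities of all finite prefixes converge. A nonempty subset of a Polish space is *analytic* if it is a continuous image of $\Omega=\mathbb N^{\mathbb N}$. Borel sets are analytic, and so are Borel images of analytic sets [Kechris 1995, Section 14].

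Two examples are of main interest. In the first, we are given *experts* $h_\theta$, which are themselves predictors, and regret bounds $r_\theta(t)$. For each $\mathbf x$, $\mathbf y$, and $\theta$, we include the scenario whose source is concentrated on $\mathbf y$ and whose target is

$$g(t)=L_{h_\theta}(\mathbf x,\mathbf y,t)+r_\theta(t).\tag{3}$$

Triples on which the expert's loss becomes infinite are left out. We call the set of experts *analytic* if $\theta$ ranges over an analytic set and the predictions are jointly Borel in $\theta$ and the instances. If $r_\theta(t)$ is also Borel in $\theta$, the resulting set of scenarios is analytic. In the second example, $P$ ranges over a statistical model, and $g(t)$ is the expected loss of the best predictor for $P$.

By a *prior* on a set $\mathscr S$ of scenarios, we mean a probability measure supported on a compact subset of $\mathscr S$ in which only finitely many instance prefixes of each length occur. On such a subset, $L_A(s,t)$ is a Borel function of $s$ for every predictor $A$.

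## 3. *A Min/Max Theorem for Infinite Sequences*

The following is the main result of the paper.

THEOREM 3.1. *Let the loss be bounded convex or exp-concave, let $\varphi$ be a tolerance, and let $\mathscr S$ be a nonempty analytic set of scenarios. Then exactly one of the following holds.*

(a) *Some predictor meets every scenario in $\mathscr S$ within $\varphi$.*

(b) *There is a prior $\mu$ on $\mathscr S$ such that, for every predictor $A$, the $\mu$-probability that $A$ meets the scenario within $\varphi$ is zero.*

The predictor in (b) may be designed with full knowledge of $\mu$. The proof rests on three lemmas. The first, which is standard, is used both to build the predictor in (a) and to build the prior in (b).

### 3.1. Combining Predictors

LEMMA 3.1.1. *Let $A_1,A_2,\dots$ be finitely or countably many predictors, with positive weights $w_i$ that sum to one. There is a predictor $A$ such that, on every sequence, for every $t$ and every nonempty finite set $I$ of indices,*

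$$L_A(t)\le\sum_{i\in I}\frac{w_i}{w(I)}L_{A_i}(t)+\kappa\left(1+\ln\frac1{w(I)}\right)\psi(t).$$

*Here $w(I)=\sum_{i\in I}w_i$, and $\kappa$ is $1$ for a bounded convex loss and $1/\eta$ for an exp-concave loss. The same inequality holds for the expected losses in any scenario.*

PROOF. For $\gamma>0$, let

$$F(\gamma,t)=-\frac1\gamma\ln\sum_i w_ie^{-\gamma L_{A_i}(t)}.$$

Restricting the sum to $I$ and applying Jensen's inequality gives

$$F(\gamma,t)\le\sum_{i\in I}\frac{w_i}{w(I)}L_{A_i}(t)+\frac1\gamma\ln\frac1{w(I)}.\tag{4}$$

On trial $t$, predictor $A$ averages the predictions of the $A_i$ with weights proportional to $w_ie^{-\gamma_tL_{A_i}(t-1)}$.

For an exp-concave loss, take $\gamma_t=\eta$. By concavity, the loss on trial $t$ is at most $F(\eta,t)-F(\eta,t-1)$, and so $L_A(t)\le F(\eta,t)$. If all the weights vanish, the claimed bound is infinite from then on, and $A$ may predict $a_0$.

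For a bounded convex loss, take $\gamma_t=1/\sqrt t$. By convexity and Hoeffding's lemma, the loss on trial $t$ is at most $F(\gamma_t,t)-F(\gamma_t,t-1)+\gamma_t/8$. By the power mean inequality, $F$ is nonincreasing in $\gamma$, so $F(\gamma_t,t-1)\ge F(\gamma_{t-1},t-1)$ for $t\ge2$. Summing gives $L_A(t)\le F(\gamma_t,t)+\sqrt t/4$.

In both cases, (4) gives the bound. The last statement follows by taking expectations. □

### 3.2. A Hard Distribution for One Stage

If a set is not uniformly attainable, each predictor exceeds any given bound somewhere on it. We now strengthen this to a single distribution on which each predictor nearly always exceeds the bound.

LEMMA 3.2.1. *Suppose that $\mathscr S'$ is not uniformly attainable. Then for every $C$ and every $\delta\in(0,1)$, there is a finitely supported distribution $q$ on pairs $(s,t)$, with $s=(\mathbf x,P,g)\in\mathscr S'$, such that for every predictor $A$,*

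$$q\{(s,t):L_A(s,t)\le g(t)+C\varphi(t)\}\le\delta .$$

PROOF. Say that $A$ *passes* $(s,t)$ *at level* $C$ if the inequality in braces holds. Let $C'=C+\kappa(1+\ln(1/\delta))$.

The set of all predictors is a product of copies of $\mathscr A$, and so is compact. The loss $L_A(s,t)$ is a continuous function of finitely many coordinates of $A$. Hence the predictors that pass a given pair at level $C'$ form a closed set. No predictor passes all pairs at this level. By compactness, there is a finite set $U$ of pairs such that no predictor passes all of $U$ at level $C'$.

Consider the zero-sum game in which one player picks a pair in $U$, and the other picks a predictor and wins if it passes that pair at level $C$. The game is finite once we identify predictors that pass the same pairs. If the required $q$ does not exist, its value exceeds $\delta$. Von Neumann's theorem then gives weights on finitely many predictors such that each pair in $U$ is passed by a set $I$ of predictors with $w(I)\ge\delta$. Combine these predictors by Lemma 3.1.1. Since $\psi\le\varphi$, the result passes every pair in $U$ at level $C'$, which is a contradiction. □

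### 3.3. Removing the Easy Scenarios

To apply Lemma 3.2.1 repeatedly, we need a set that remains hard after any finite amount of information about the scenario has been fixed.

Fix a continuous map $\omega\mapsto s(\omega)=(\mathbf x^\omega,P^\omega,g^\omega)$ from $\Omega$ onto $\mathscr S$. For $v\in\mathbb N^m$ and $u\in X^m$, the *cell* of depth $m$ with label $(v,u)$ is the set of all $\omega$ such that $\omega$ begins with $v$ and $\mathbf x^\omega$ begins with $u$. Cells are closed. Each $\omega$ lies in exactly one cell of each depth, and these cells are nested.

LEMMA 3.3.1. *Suppose that no predictor meets every scenario in $\mathscr S$ within $\varphi$. Then there is a nonempty $K\subseteq\Omega$ such that, for every cell $\Gamma$ that intersects $K$, the set $s(K\cap\Gamma)$ is not uniformly attainable.*

PROOF. Define sets $K_\alpha$ by transfinite recursion, starting from $K_0=\Omega$. To obtain $K_{\alpha+1}$, remove from $K_\alpha$ every cell $\Gamma$ for which $s(K_\alpha\cap\Gamma)$ is uniformly attainable. At limit ordinals, take intersections. The sets decrease, so they are eventually equal to a fixed set $K$. This set has the stated property, and it remains to show that it is not empty.

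Suppose that $K$ is empty. For each cell $\Gamma$, let $\alpha(\Gamma)$ be the least ordinal for which $s(K_{\alpha(\Gamma)}\cap\Gamma)$ is uniformly attainable, and choose a predictor $A_\Gamma$ that attains it.

For each finite string $v\in\mathbb N^m$, define a predictor $B_v$ as follows. It predicts $a_0$ on the first $m$ trials. Afterwards it copies $A_\Gamma$, where $\Gamma$ is the cell labeled by $v$ and the first $m$ instances observed. There are only countably many predictors $B_v$, even if there are uncountably many cells.

Take any $\omega\in\Omega$. It belongs to $K_\alpha\setminus K_{\alpha+1}$ for some $\alpha$. So it lies in a cell $\Gamma$ with $\alpha(\Gamma)\le\alpha$, and therefore in $K_{\alpha(\Gamma)}\cap\Gamma$. Thus $A_\Gamma$ meets $s(\omega)$. Let $m$ be the depth of $\Gamma$, and let $v$ be the prefix of $\omega$ of length $m$. Since losses are nonnegative,

$$L_{B_v}(s(\omega),t)\le L_{A_\Gamma}(s(\omega),t)+m\max_y\lambda(a_0,y).$$

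As $\varphi\ge1$, predictor $B_v$ meets $s(\omega)$ too.

Finally, combine all the $B_v$ by Lemma 3.1.1, using any positive weights, and apply the bound to sets $I$ with one element. The combined predictor meets every scenario in $\mathscr S$, contrary to the assumption. □

### 3.4. Proof of Theorem 3.1 and the Value of the Game

PROOF OF THEOREM 3.1. Clearly (a) and (b) cannot both hold. Suppose that (a) fails, and take $K$ from Lemma 3.3.1. We choose random cells $\Omega=\Gamma_0\supseteq\Gamma_1\supseteq\cdots$ of strictly increasing depth, each of which intersects $K$.

Given $\Gamma_{k-1}$, apply Lemma 3.2.1 to $s(K\cap\Gamma_{k-1})$ with $C=k+1$ and $\delta=2^{-k}$. For each scenario in the support of the resulting distribution, fix a preimage in $K\cap\Gamma_{k-1}$. Draw a pair $(s(\omega_k),t_k)$ from this distribution.

Let $\Gamma_k$ be a cell containing $\omega_k$, of depth greater than both $t_k$ and the depth of $\Gamma_{k-1}$. We take it deep enough that the following holds for all $\omega\in\Gamma_k$ and all predictors $A$:

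$$A\text{ passes }(s(\omega),t_k)\text{ at level }k\quad\Longrightarrow\quad A\text{ passes }(s(\omega_k),t_k)\text{ at level }k+1.\tag{5}$$

To see that this is possible, fix $\epsilon\in(0,1)$. All points of the cell have the same first $t_k$ instances. By continuity, in a deep enough cell we also have $g^\omega(t_k)\le g^{\omega_k}(t_k)+\epsilon$, and $P^\omega(u)\ge(1-\epsilon)P^{\omega_k}(u)$ for each of the finitely many $u\in Y^{t_k}$. The left side of (5) then implies

$$L_A(s(\omega_k),t_k)\le\frac{L_A(s(\omega),t_k)}{1-\epsilon}\le\frac{g^{\omega_k}(t_k)+\epsilon+k\varphi(t_k)}{1-\epsilon}.$$

This gives the right side of (5) when $\epsilon$ is small, and the choice of $\epsilon$ does not depend on $A$.

The points $\omega_k$ converge to a point $\omega$. Since cells are closed, $\omega$ lies in every $\Gamma_k$. Let $\mu$ be the distribution of $s(\omega)$. Each stage has finitely many possible draws, and the first $k$ draws determine the first $k$ coordinates of both $\omega$ and $\mathbf x^\omega$. Hence the possible values of $s(\omega)$ form a compact subset of $\mathscr S$, and $\mu$ is a prior.

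Now fix a predictor $A$. By (5) and Lemma 3.2.1, it passes $(s(\omega),t_k)$ at level $k$ with probability at most $2^{-k}$. If it meets $s(\omega)$, it passes this pair for all large $k$. By the Borel–Cantelli lemma, that has probability zero. □

On any scale larger than $\psi$, the theorem also determines the best leading constant.

COROLLARY 3.4.1. *Under the assumptions of Theorem 3.1, suppose that $\varphi(t)/\psi(t)\to\infty$, and let*

$$\rho(A,s)=\limsup_{t\to\infty}\frac{L_A(s,t)-g(t)}{\varphi(t)}.$$

*Then, with $\mu$ ranging over the priors on $\mathscr S$,*

$$\min_A\ \sup_{s\in\mathscr S}\rho(A,s)=\sup_\mu\ \inf_A\ \operatorname*{ess\,inf}_{s\sim\mu}\rho(A,s).$$

PROOF. Let $v$ be the right side. Clearly $\sup_s\rho(A,s)\ge v$ for every $A$, so we may assume that $v<\infty$. For a rational $c>v$, add $c\varphi$ to every target and apply Theorem 3.1 with tolerance $\psi$. Case (b) would give a prior under which every predictor has $\rho\ge c$ almost surely, contradicting $c>v$. So some predictor $A_c$ has $\rho(A_c,s)\le c$ for all $s\in\mathscr S$. Combining the $A_c$ by Lemma 3.1.1 gives a predictor with $\rho\le v$ throughout $\mathscr S$. □

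## 4. *The Adversary for the Absolute Loss*

In this section, $Y=\{0,1\}$, $\mathscr A=[0,1]$, and $\lambda(p,y)=|p-y|$. We will often use the following fact. If the outcomes are fair coin tosses, then for every predictor $A$ the process $t/2-L_A(t)$ is a martingale whose increments are at most $1/2$ in absolute value.

### 4.1. Static Experts

A static expert is a sequence $h\in[0,1]^{\mathbb N}$. A *demand* is a pair $(h,r)$, where $h$ is a static expert and $r(1),r(2),\dots$ are arbitrary real numbers. Predictor $A$ *satisfies* the demand on $\mathbf y$ if, for some $C$,

$$L_A(\mathbf y,t)\le L_h(\mathbf y,t)+r(t)+C\varphi(t)\qquad\text{for all }t\ge1.\tag{6}$$

Throughout this subsection, probabilities refer to fair coin tosses. No measurability is assumed of the set of demands.

THEOREM 4.1.1. *Let $\mathscr D$ be any nonempty set of demands, and let $\varphi(t)\ge\sqrt t$. The following are equivalent.*

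(i) *There are a predictor and a measurable set of sequences of positive probability such that the predictor satisfies every demand in $\mathscr D$ on every sequence in the set.*

(ii) *There is a predictor that satisfies every demand in $\mathscr D$ on every sequence, with a constant $C$ that depends only on the demand.*

The proof builds one predictor for each of countably many subsets of $\mathscr D$ and each length $2^k$. The next lemma joins them at a cost whose constant does not grow with $k$.

LEMMA 4.1.2. *Given predictors $A_{j,k}$ for $j\ge1$ and $k\ge0$, there is a predictor $A$ such that, on every sequence and for all $j$ and $t$,*

$$L_A(t)\le L_{A_{j,\lceil\log_2t\rceil}}(t)+(5j+22)\sqrt t .$$

PROOF. Let epoch $e\ge0$ consist of the trials $t$ with $\lceil\log_2t\rceil=e$. It has at most $2^e$ trials. At the start of epoch $e$, start the algorithm of Lemma 3.1.1 afresh on the predictors $A_{j,k}$ with $k\ge e$, giving them the weights $2^{-(j+k-e+1)}$. The predictors $A_{j,k}$ themselves continue to use the whole history. If $t$ lies in epoch $k$, summing over the epochs gives

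$$L_A(t)-L_{A_{j,k}}(t)\le\sum_{e=0}^k(j+k-e+2)2^{e/2}\le\sqrt{2t}\sum_{d\ge0}(j+d+2)2^{-d/2}\le(5j+22)\sqrt t.\qquad□$$

PROOF OF THEOREM 4.1.1. We need only show that (i) implies (ii). Let $B$ be the predictor in (i). By inner regularity, the set in (i) contains a compact set $T$ of positive probability. For a finite string $\sigma$, let $T_\sigma$ be the set of members of $T$ that begin with $\sigma$. By deleting the countably many sets $T_\sigma$ of probability zero, we may assume that every nonempty $T_\sigma$ has positive probability. The set $T$ remains compact.

Fix a demand. For each positive integer $C$, the sequences in $T$ on which $B$ satisfies (6) with that constant form a closed set. These closed sets cover $T$. By Baire's theorem, one of them contains a nonempty $T_\sigma$.

There are countably many pairs $(\sigma,C)$. We can therefore write $\mathscr D$ as a union of nonempty sets $\mathscr D_1,\mathscr D_2,\dots$, repetitions allowed, with the following property. For each $j$, there are a constant $C_j$ and a set $T_j$ of probability $q_j>0$ such that $B$ satisfies (6), with constant $C_j$, for all demands in $\mathscr D_j$ and all $\mathbf y\in T_j$.

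Fix $j$ and a length $n$, and define

$$G(\mathbf y)=\max_{1\le t\le n}\ \sup_{(h,r)\in\mathscr D_j}\left(\frac t2-L_h(\mathbf y,t)-r(t)-C_j\varphi(t)\right).$$

For $\mathbf y\in T_j$, we have

$$G(\mathbf y)\le\max_{1\le t\le n}\left(\frac t2-L_B(\mathbf y,t)\right).\tag{7}$$

The function $G$ depends only on the first $n$ outcomes, and changing one outcome changes it by at most $1$. Thus $G$ is finite everywhere, and its variance is at most $n/4$.

Let $b=\sqrt{n/(2q_j)}$. By Kolmogorov's maximal inequality, the right side of (7) exceeds $b$ with probability at most $n/(4b^2)=q_j/2$. Hence $\Pr(G\le b)\ge q_j/2$. If $EG>2b$, Chebyshev's inequality would give $\Pr(G\le b)<q_j/2$. Therefore

$$EG\le2b=\sqrt{2n/q_j}.\tag{8}$$

We now use the construction of Cover [1965] and Cesa-Bianchi et al. [1997]. For a string $u$, let $W(u)$ be the expectation of $G$ given that $\mathbf y$ begins with $u$. After seeing $u$, predict

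$$p=\frac12+\frac{W(u1)-W(u0)}2 .$$

This lies in $[0,1]$, and for either outcome $y$ we have $1/2-|p-y|=W(uy)-W(u)$. So the total loss after $t$ trials is $t/2-W(y_1\cdots y_t)+EG$.

For $t\le n$, each term with index $t$ in the definition of $G$ is determined by $y_1,\dots,y_t$, and is therefore at most $W(y_1\cdots y_t)$. Let $A_{j,k}$ be the predictor just described, with $n=2^k$. By (8), for every $\mathbf y$, every $(h,r)\in\mathscr D_j$, and every $t\le2^k$,

$$L_{A_{j,k}}(\mathbf y,t)\le L_h(\mathbf y,t)+r(t)+C_j\varphi(t)+\sqrt{2^{k+1}/q_j}.$$

When $k=\lceil\log_2t\rceil$, the last term is at most $2\sqrt{t/q_j}$. Lemma 4.1.2 now gives (ii), with the constant $C_j+2/\sqrt{q_j}+5j+22$ for the demands in $\mathscr D_j$. □

In condition (i), we can often take the predictor that always says $1/2$. This gives the counterpart of (1) for infinite sequences. For a function that need not be measurable, "ess sup" denotes the least bound that holds on some measurable set of probability one, and "ess inf" is defined similarly.

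COROLLARY 4.1.3. *Let $\mathscr E$ be any nonempty set of static experts, and let $\varphi$ be a tolerance with $\varphi(t)/\sqrt{t\ln\ln t}\to\infty$. Then*

$$\min_A\ \sup_{\mathbf y}\ \sup_{h\in\mathscr E}\ \limsup_{t\to\infty}\frac{L_A(\mathbf y,t)-L_h(\mathbf y,t)}{\varphi(t)}
=\operatorname*{ess\,sup}_{\mathbf y}\ \sup_{h\in\mathscr E}\ \limsup_{t\to\infty}\frac{t/2-L_h(\mathbf y,t)}{\varphi(t)}.$$

PROOF. Let $v$ be the right side. By Azuma's maximal inequality on dyadic blocks and the Borel–Cantelli lemma, every predictor has $L_A(t)=t/2+O(\sqrt{t\ln\ln t})$ almost surely. So no predictor achieves less than $v$.

If $v<\infty$, consider the demands $(h,c\varphi)$ for all $h\in\mathscr E$ and all $c>v$. On a set of probability one, the constant predictor $1/2$ satisfies all of them with tolerance $\sqrt t$. By Theorem 4.1.1, some predictor does so on every sequence. This predictor achieves $v$. □

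We can also say exactly how the values (1) govern the long run.

COROLLARY 4.1.4. *Let $\varphi$ be a nondecreasing tolerance with $\varphi(2t)\le2\varphi(t)$. A nonempty set $\mathscr E$ of static experts admits a predictor whose regret is at most $O(\varphi(t))$ for each expert and each sequence if and only if $\mathscr E$ is a countable union of sets $\mathscr E_j$ with $V_\ell(\mathscr E_j)=O(\varphi(\ell))$.*

PROOF. Suppose that there is such a predictor. By Theorem 4.1.1, there is one whose constant depends only on the expert. Let $\mathscr E_j$ consist of the experts whose constant is at most $j$, omitting empty sets. Averaging (6) over coin tosses gives $V_\ell(\mathscr E_j)\le j\varphi(\ell)$.

Conversely, let $n=2^k$, and define $A_{j,k}$ as in the proof of Theorem 4.1.1, but with $G(\mathbf y)=\sup_{h\in\mathscr E_j}(n/2-L_h(\mathbf y,n))$. Then $EG=V_n(\mathscr E_j)$, and $W(y_1\cdots y_t)\ge t/2-L_h(\mathbf y,t)$ for all $h\in\mathscr E_j$ and $t\le n$. So $A_{j,k}$ has regret at most $V_n(\mathscr E_j)$ at every such $t$. Now apply Lemma 4.1.2. □

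As an example, let $f_t(\theta)=t^{-1/2}\sum_{j\le t}(2h_j-1)e^{2\pi ij\theta}$ for $\theta$ on the circle $\mathbb R/\mathbb Z$. Call $h$ *singular* if every weak limit point of the measures $|f_t|^2d\theta$ is singular with respect to Lebesgue measure. The singular experts include all almost periodic sequences. They form an uncountable set with $V_\ell=\ell/2$.

Define $k_t$ from $\mathbf y$ in the same way. For almost every $\mathbf y$, the empirical autocorrelations at all nonzero lags tend to zero, so $|k_t|^2d\theta$ converges to Lebesgue measure. For any continuous $\chi$ with values in $[0,1]$, Parseval's identity and the Cauchy–Schwarz inequality give

$$\left|1-\frac{2L_h(\mathbf y,t)}t\right|=\left|\int f_t\overline{k_t}\right|\le\left(\int\chi|f_t|^2\right)^{1/2}+\left(\int(1-\chi)|k_t|^2\right)^{1/2}.$$

Along any subsequence on which $|f_t|^2d\theta$ converges, singularity lets us choose $\chi$ so that both terms have arbitrarily small limits. This argument is due to Coquet et al. [1977]. It shows that almost every $\mathbf y$ is uncorrelated with all singular experts. By Corollary 4.1.3, one predictor is universal for all of them.

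### 4.2. General Experts

Cesa-Bianchi et al. [1997, footnote 7] point out that their analysis of static experts does not extend to experts that depend on past outcomes. We now show that, for the long-run average regret, it is enough to let the adversary mix coin tosses with forced outcomes.

A *coin strategy* is a rule that, given the history, chooses the next instance and then either fixes the next outcome or determines it by a fair coin. Let $\operatorname{toss}(t)$ be the number of coins used in the first $t$ trials. Define

$$V_\infty(\mathscr E)=\min_A\ \sup_{\mathbf x,\mathbf y}\ \sup_{h\in\mathscr E}\ \limsup_{t\to\infty}\frac{L_A(t)-L_h(t)}t .$$

For analytic $\mathscr E$, the minimum exists by Corollary 3.4.1.

THEOREM 4.2.1. *Let $\mathscr E$ be a nonempty analytic set of experts. Then $V_\infty(\mathscr E)$ is the supremum of the numbers $c$ for which there is a coin strategy under which, almost surely, some $h\in\mathscr E$ satisfies*

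$$\limsup_{t\to\infty}\frac{\operatorname{toss}(t)/2-L_h(t)}t\ge c.\tag{9}$$

*In particular, $\mathscr E$ has a universal predictor if and only if no coin strategy achieves this for any $c>0$.*

PROOF. Under a coin strategy, the strong law for martingales shows that every predictor has $L_A(t)\ge\operatorname{toss}(t)/2-o(t)$ almost surely. So (9) implies $V_\infty(\mathscr E)\ge c$. The strategy that always tosses achieves $c=0$. It remains to achieve any $c$ with $0<c<V_\infty(\mathscr E)$.

Choose $c<c_1<c_2<V_\infty(\mathscr E)$, and form the scenarios (3) with $r_\theta(t)=c_2t$. No predictor meets all of them within $\sqrt t$. Let $K$ be given by Lemma 3.3.1.

Fix a cell $\Gamma$ that intersects $K$, and a length $n$. Call a history of instances and outcomes *possible* if it is a prefix of the sequence of some $\omega\in K\cap\Gamma$. For a possible history $u$ of length $n$, let $f(u)\ge0$ be the infimum of the expert's loss $g^\omega(n)-c_2n$ over the $\omega\in K\cap\Gamma$ that have this prefix. Set $v(u)=-f(u)$.

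We extend $v$ backwards to the shorter possible histories. Consider an instance that can follow $u$. If only one outcome can follow it, give this instance the value $v$ of the resulting history. If both outcomes can follow it, with values $v_0$ and $v_1$, give it the value

$$\min_{p\in[0,1]}\max\{p+v_0,\ 1-p+v_1\}=\max\left\{v_0,\ v_1,\ \frac{1+v_0+v_1}2\right\}.\tag{10}$$

Let $v(u)$ be the supremum over these instances, and let $v^{(n)}$ be the value of the empty history.

The two sides of (10) give strategies for the two players. Let $A_n$ use the minimizing $p$, or predict the outcome if only one is possible. By induction, $L_{A_n}(u)\le f(u)+v^{(n)}$ for every possible $u$ of length $n$. The adversary chooses an instance whose value is within $1/n$ of the supremum. It then fixes the outcome or tosses a coin, according to which term on the right of (10) is largest. If only one outcome is possible, it fixes that outcome. This coin strategy produces only possible histories, and by induction

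$$E\left[\operatorname{toss}(n)/2-f(u)\right]\ge v^{(n)}-1.\tag{11}$$

We claim that $v^{(n)}>c_1n$ for infinitely many $n$. Otherwise $v^{(n)}\le c_1n+O(1)$. Combining the $A_n$ with weights $1/(n(n+1))$ would then give a predictor whose loss at each time $n$ is at most $f(u)+c_1n+O(\sqrt n\ln(n+1))$, uniformly in $u$. Since $c_1<c_2$, this would make $s(K\cap\Gamma)$ uniformly attainable, which it is not.

For such an $n$, let $\pi$ be the probability that $\operatorname{toss}(n)/2-f(u)\ge cn+2$. The variable in (11) is at most $n/2$, so $c_1n-1\le cn+2+\pi n/2$. Hence $\pi\ge c_1-c$ when $n$ is large.

We now play in stages, starting with $\Gamma=\Omega$. In each stage, choose such an $n$, larger than the current time, and follow the corresponding strategy up to time $n$. Let $u$ be the resulting history. Choose $\omega'\in K\cap\Gamma$ with prefix $u$ and with expert's loss at most $f(u)+1$ at time $n$. Replace $\Gamma$ by a deeper cell containing $\omega'$, all of whose points have prefix $u$ and expert's loss at most $f(u)+2$ at time $n$. Such a cell exists by continuity. The strategy of the next stage is forced to begin with $u$, so the stages fit together into one coin strategy. Coins tossed in earlier stages only increase $\operatorname{toss}(n)$.

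The cells shrink to a point whose scenario has the sequence actually played. Let $h$ be an expert that gives the target of this scenario. Whatever has happened earlier, each stage ends with $\operatorname{toss}(n)/2-L_h(n)\ge cn$ with probability at least $c_1-c$. Almost surely this happens infinitely often, which proves (9). □

### 4.3. Discussion of the Assumptions

We first show that the tolerance in Theorem 4.1.1 cannot be lowered.

PROPOSITION 4.3.1. *Let $\varphi$ be positive with $\varphi(t)=o(\sqrt t)$. There are two demands that the constant predictor $1/2$ satisfies almost surely, but that no predictor satisfies on every sequence.*

PROOF. Let $S_t=y_1+\dots+y_t-t/2$. By the central limit theorem, for each $k$ there is a $\delta_k>0$ such that $E(S_t-k\sqrt t)_+\ge\delta_k\sqrt t$ for all large $t$. Starting from $t_0=0$, choose increasing times $t_k$ that satisfy this inequality and also $\delta_k\sqrt{t_k}-2t_{k-1}\ge k\varphi(t_k)$.

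The first demand has $h\equiv1/2$ and $r\equiv0$. The second has $h\equiv1$, with $r(t_k)=k\sqrt{t_k}$ and $r(t)=t$ at all other times. Since $\Pr(S_{t_k}>k\sqrt{t_k})\le e^{-2k^2}$, the constant predictor satisfies both almost surely.

For any predictor $A$, the larger of the two differences $L_A-L_h-r$ at time $t_k$ is

$$L_A(t_k)-t_k/2+(S_{t_k}-k\sqrt{t_k})_+ .$$

Given any first $t_{k-1}$ outcomes, its expectation is at least $\delta_k\sqrt{t_k}-2t_{k-1}$. So some continuation makes it at least $k\varphi(t_k)$. Choosing such a continuation for each $k$ in turn gives a sequence on which one of the demands fails. □

Next, some regularity is needed when the experts are not static. We use the following theorem of Grzegorek [1980]: there are sets $U,U'\subseteq\{0,1\}^{\mathbb N}$ of the same cardinality such that $U$ is null for every nonatomic Borel probability measure, while $U'$ is not null for fair coin tosses. Zindulka [2012] uses this theorem in a similar way to construct sets of large dimension.

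PROPOSITION 4.3.2. *There is a set of experts, depending only on past outcomes, that has no universal predictor, although for every source some predictor almost surely has regret at most $O(\sqrt t)$ with respect to all the experts simultaneously.*

PROOF. Fix a bijection from $U$ to $U'$. Let $Z$ be the set of sequences obtained by interleaving a member of $U$, in the odd positions, with its image. For $\mathbf z\in Z$, expert $h_{\mathbf z}$ predicts $z_t$ as long as the past outcomes agree with $\mathbf z$, and predicts $1/2$ afterwards.

The set $Z$ is null for every nonatomic source. Indeed, the distribution of the odd positions has countably many atoms, each of which accounts for at most one member of $Z$, and its nonatomic part gives $U$ measure zero. Thus, under any source, $\mathbf y$ is almost surely either outside $Z$ or one of countably many atoms. On $\mathbf y$, every expert $h_{\mathbf z}$ with $\mathbf z\ne\mathbf y$ eventually predicts $1/2$. It therefore suffices to combine the constant predictor with the experts of the atoms, by Lemma 3.1.1.

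A universal predictor would have loss $o(t)$ on every member of $Z$. Rounding its predictions would give a rule that makes $o(t)$ mistakes. At most $2^{n/2}$ strings of length $2n$ cause a given rule to make at most $n/50$ mistakes. So there would be sets $R_n$ of at most $2^{n/2}$ strings such that each member of $U'$ has its prefix of length $n$ in $R_n$ for all large $n$. By the Borel–Cantelli lemma, $U'$ would be null. □

## 5. *An Application to Pattern Recognition*

We now turn to learning from independent examples $(x,y)\in X\times\{0,1\}$ drawn from an unknown distribution $D$. A hypothesis is a measurable function $h:X\to[0,1]$, and its error is $\mathrm{er}_D(h)=E|h(x)-y|$. For a nonempty comparison class $\mathscr H$ of hypotheses, let $\mathrm{er}_D(\mathscr H)=\inf_{h\in\mathscr H}\mathrm{er}_D(h)$. The *regret* $R_A(D,n)$ of a measurable learning algorithm $A$ is the expected error of its hypothesis after $n$ examples, minus $\mathrm{er}_D(\mathscr H)$.

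A lower bound on the learning curve of a fixed distribution is usually proved by drawing that distribution at random [Antos and Lugosi 1998; Bousquet et al. 2021]. The next theorem gives conditions under which this method can prove every true lower bound of polynomial order. Fix a $\sigma$-finite Borel measure $\nu$ on $X$. We identify each distribution whose marginal is absolutely continuous with respect to $\nu$ with its density on $X\times\{0,1\}$. These densities form a Polish space under the $L_1$ distance.

THEOREM 5.1. *Let $\mathscr P$ be a nonempty analytic set of such distributions, let $\mathscr H$ be any comparison class, and let $0<\alpha\le1/2$. Then exactly one of the following holds.*

(a) *Some learning algorithm has $\sup_n n^\alpha R_A(D,n)<\infty$ for every $D\in\mathscr P$.*

(b) *There is a probability measure $\mu$ on $\mathscr P$ such that every learning algorithm has $\sup_n n^\alpha R_A(D,n)=\infty$ for $\mu$-almost every $D$.*

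PROOF. Present the examples on-line. A predictor is now a sequence of measurable functions $A_t$ of the first $t-1$ examples and the $t$th instance. Treat each $D$ as a scenario, with expected total loss $L_A(D,t)$ and target $t\cdot\mathrm{er}_D(\mathscr H)$. Take $\varphi(t)=t^{1-\alpha}$.

We check that each step of Section 3 applies. Lemma 3.1.1 holds on every sequence of examples, and its construction preserves measurability.

For Lemma 3.2.1, regard $A_t$ as a $[0,1]$-valued element of the $L_\infty$ space of the product reference measure. These elements form a weak\* compact set. Since $|p-y|=y+p(1-2y)$, the expected loss on trial $t$ is a constant plus the integral of $A_t$ against an $L_1$ function. So $L_A(D,t)$ is continuous on a compact space of predictors, as the proof requires.

The scenarios contain no fixed instance sequence. The cells of Lemma 3.3.1 are therefore specified by prefixes of $\omega$ alone, and its proof is unchanged.

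Finally, for every predictor $A$,

$$|L_A(D,t)-L_A(D',t)|\le t^2\|D-D'\|_1\quad\text{and}\quad|\mathrm{er}_D(\mathscr H)-\mathrm{er}_{D'}(\mathscr H)|\le\|D-D'\|_1 .$$

These inequalities give (5). Hence the alternative of Theorem 3.1 holds for on-line predictors.

Suppose that a predictor meets every $D$. The average of its first $n$ hypotheses has expected error $L_A(D,n)/n$, and this gives (a). Otherwise there is a measure $\mu$ under which every predictor fails almost surely. Any learning algorithm can be run on-line. If its regret on $D$ is at most $O(n^{-\alpha})$, summing over the trials shows that the resulting predictor meets $D$. This gives (b). □

## 6. *Universal Prediction under the Log Loss*

Under the log loss with no side information, a predictor can be identified with a source $Q$, and its loss is $-\ln Q(y_1\cdots y_t)$. For a fixed length, Shtarkov [1987] found the min/max predictor for any family of sources. For infinite sequences, Theorem 3.1 takes a particularly symmetric form.

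Let $\theta$ range over a nonempty analytic set. Let $P_\theta$ be sources over a finite alphabet and let $r_\theta(t)$ be real numbers, both depending on $\theta$ in a Borel way. Say that a source $Q$ is *beaten on* $\mathbf y$ if, for some $\theta$, every prefix of $\mathbf y$ has positive probability under $P_\theta$ and

$$\sup_t\left(\ln\frac{P_\theta(y_1\cdots y_t)}{Q(y_1\cdots y_t)}-r_\theta(t)\right)=\infty .$$

THEOREM 6.1. *Under these assumptions, exactly one of the following holds.*

(a) *Some source is beaten on no sequence.*

(b) *Some source $Q$ is beaten on $Q$-almost every sequence.*

PROOF. Apply Theorem 3.1 to the scenarios (3) with $\varphi\equiv1$. Its first case is (a). In its second case, let $Q$ be the distribution of $\mathbf y$ under the prior. Every predictor fails almost surely, and in particular the predictor $Q$ does. This gives (b).

Suppose that $Q'$ satisfies (a) and that $Q$ is any source. Under $Q$, the ratio $Q'(y_1\cdots y_t)/Q(y_1\cdots y_t)$ is a nonnegative supermartingale, and so is almost surely bounded. Wherever it is bounded, $Q$ is not beaten. So (a) excludes (b). □

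In the language of data compression, there is only one obstacle to a universal code with redundancies $r_\theta(t)+O(1)$. It is a source whose own output is, in hindsight, described better by a member of the family than by the source itself, by an amount that exceeds the allowed redundancy without bound.

## 7. *Conclusions*

We have shown that, for analytic families of targets and the losses of Section 2, an asymptotic guarantee can be met in every scenario unless one prior defeats all predictors. For static experts under the absolute loss, a fair coin serves as the adversary for every set of experts and every choice of rates, to within $O(\sqrt t)$. This extends the min/max analysis of Cesa-Bianchi et al. [1997] to infinite sequences and arbitrary sets of static experts.

Several questions remain open. Our results concern existence, and the predictors they produce need not be computable. Under what effective description of the experts can a computable predictor be found?

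For bounded losses, we determine leading constants only on scales larger than $\sqrt t$. Proposition 4.3.1 rules out each fixed smaller tolerance for static experts, but it leaves one case undecided. If a bound of $(c+o(1))\sqrt t$ can be met almost surely on coin tosses, can it be met on every sequence with the same $c$?

Finally, Theorem 5.1 uses a common dominating measure. We do not know whether it holds for analytic families of arbitrary distributions.
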